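\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Adaptive Renormalized Pruning:\\ Polynomially Many Weights Suffice at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide layer can be replaced by a small renormalized sample of its weights. Repeating this in a deep network costs exponentially in the depth. We prove that this cost disappears when the sample may depend on the input. Every ReLU network of depth $L$ and path norm one can be evaluated at any input in the unit cube, to error $\eps$, from $(L/\eps)^{O(1)}$ sampled weights and in that much time. The bound does not involve the width or the input dimension. We also prove that no fixed sparse network achieves this: $(1/\eps)^{\Omega(\log(1/\eps))}$ weights can be necessary at depth $\eps^{-1/2}$, even with retraining and a new architecture. Our method gives a fully polynomial randomized approximation scheme, in additive error, for general optimal stopping problems and stopping games.
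\end{abstract}

\section{Introduction}
Pruning aims to make the cost of a prediction depend on the function a network computes rather than on its size. Rawson \cite{rawson} proposed rescaling the weights that survive pruning, and bounded the error for one linear layer with concentrated weights and features. For one layer, random selection makes concentration unnecessary, since a renormalized sample of $m$ terms has error $O(m^{-1/2})$ \cite{pisier,barron}. The natural scale for a deep network is its path norm, which controls generalization with only a mild dependence on the depth $L$ \cite{nts,grs}. Sparse approximation has lagged behind. Sampling layer by layer uses $(L/\eps)^{O(L)}$ weights; see \cite{ew} for bounds of this kind. Sampling whole paths brings in a factor that can grow with the width \cite{bk}. Recent guarantees assume analytic activations \cite{wwz} or random weights \cite{koyuncu}. Meanwhile, experiments suggest that the active weights should be chosen separately for each input \cite{dejavu}.

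We settle whether a number of weights polynomial in $L$ and $1/\eps$ suffices. It does if the weights are chosen for each input, and it does not otherwise. Section 2 presents the method and these two theorems. Section 3 applies the method to optimal stopping, and Section 4 concludes.

\section{Method and Theoretic Results}
A network $\Phi$ is a finite weighted acyclic graph. Its sources are the coordinates of an input $x\in[-1,1]^n$ and the constant $1$, which supplies the biases. Each hidden neuron applies $z\mapsto z_+=\max(z,0)$ to the weighted sum of its predecessors. The output neuron is linear. The depth $L$ is the largest number of edges on a path. Let $m(u)$ be the sum, over all paths from a source to $u$, of the product of the absolute weights, with $m=1$ at sources. The \emph{path norm} $\|\Phi\|$ is the value of $m$ at the output.

We preprocess the network once, without seeing an input. Delete the neurons with $m=0$, and give the edge from $u'$ into $u$ the probability $|w_{uu'}|m(u')/m(u)$. Afterwards we access the network only by drawing an incoming edge of a given neuron, with its sign, and by reading input coordinates. Each such access, coin flip or arithmetic operation is one step. Averaging over drawn edges is renormalized pruning: if $N$ edges are equally likely and $N-M$ are drawn, each is rescaled by the factor $N/(N-M)$ of \cite{rawson}.

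Successive draws give a random walk from the output to a source, as in \cite{bk}. The difficulty is that the walk meets up to $L$ ReLU gates, and deciding whether one gate is open is again a problem of evaluating a deep network. Algo.~\ref{algo} builds estimators of accuracy $O(4^{-k})$ for $k=0,1,\dots$. \emph{Filter} uses a coarser estimator to discard gates whose effect is reproduced by later gates on the walk. \emph{Refine} evaluates the few gates that remain. The expensive estimators are consulted only at gates that the cheap ones could not discard. As a result the cost grows only geometrically in $k$.

\begin{center}
\begin{minipage}{.85\linewidth}
\begin{algorithm}[H]
\caption{Adaptive Renormalized Pruning}\label{algo}
\textbf{Input:}\\
\quad $\Phi$ : preprocessed network, \quad $x$ : input, \quad $\eps$ : accuracy\\
\textbf{Output:}\\
\quad $\widehat\Phi(x)$ : estimate of $\Phi(x)$\\
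\textbf{Begin:}\\
\quad Level$_0$ = return the signed source value at the end of one walk\\
\quad \textbf{for} $k=1,\dots,\lceil\log_4(48/\eps)\rceil$\\
\qquad $\cG$ = all gates\\
\qquad \textbf{for} $j=k,\lceil k/2\rceil,\lceil k/4\rceil,\dots,1$: \quad $\cG$ = Filter($\cG$, Level$_{k-j}$)\\
\qquad Level$_k$ = Refine($\cG$, Level$_{k-1}$)\\
\quad \textbf{return} $\|\Phi\|$ times the last level's estimate at the output\\
\end{algorithm}
\end{minipage}
\end{center}

The loops only define randomized procedures, which are run on demand at the neurons that the walks visit. Filter and Refine are specified in Lemmas~\ref{lem:filter} and~\ref{lem:refine}. Throughout, $C$ denotes an absolute constant that may change between occurrences.

\begin{theorem}\label{thm:1}
Let $\Phi$ be a ReLU network of depth $L$, with any width and input dimension. For every $x\in[-1,1]^n$ and $0<\eps\le1/2$, Algo.~\ref{algo} satisfies
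$$\E\big(\widehat\Phi(x)-\Phi(x)\big)^2\le\eps^2\|\Phi\|^2 .$$
Its expected number of steps, and hence of weights and input coordinates used, is at most $(L/\eps)^C$.
\end{theorem}

The proof is in the appendix.

Combining many coarse samples with few fine ones is the multilevel Monte Carlo idea \cite{giles}. It has been applied to policy iteration \cite{bls} and to nested expectations of fixed depth \cite{sw}. Subtracting an approximate value martingale is standard in option pricing \cite{rogers}, and ReLU networks were related to stopping games in \cite{gv}. Our contribution is the filter, together with the variation bound that keeps the number of retained gates from growing between levels.

One-shot pruning must instead use the same weights for all inputs. A network with $M$ nonzero connections depends on at most $M$ input coordinates. The next lower bound therefore covers any combination of pruning, rescaling, retraining and distillation.

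\begin{theorem}\label{thm:2}
Let $\eps>0$ be sufficiently small and let $\log_2^2(1/\eps)\le L\le\eps^{-1/2}$. There are a ReLU network $\Phi$ of depth at most $L$, with $\|\Phi\|\le1$, and a distribution $\mu$ on binary inputs, such that every function $\Psi$ of at most
$$L^{\log_2(1/\eps)/13}$$
coordinates has $\E_\mu(\Psi-\Phi)^2>\eps^2$.
\end{theorem}

The proof is in the appendix. For $L=\lfloor\eps^{-1/2}\rfloor$ the bound is $(1/\eps)^{\Omega(\log(1/\eps))}$, while Theorem~\ref{thm:1} uses $(1/\eps)^{O(1)}$ weights. A remark after the proof shows that this number of coordinates is sharp up to the constant in the exponent.

\section{Results for Optimal Stopping}
Let $S_0,\dots,S_H$ be a stochastic process with $S_0$ fixed. It need not be Markov and may have any dimension. We are given a simulator that samples $S_{t+1}$ from a history $S_0,\dots,S_t$, and we can evaluate payoffs $0\le g_t\le h_t\le1$ that depend on that history. Writing $\E_t$ for conditional expectation, define
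$$J_H=g_H,\qquad J_t=\min\big(h_t,\max(g_t,\E_tJ_{t+1})\big).$$
Then $J_0$ is the value of Dynkin's stopping game \cite{dynkin}. For $h\equiv1$ it is the optimal stopping value $\sup_\tau\E g_\tau$, such as the price of a Bermudan option.

Random trees estimate $J_0$ at a cost exponential in $H$ \cite{bg}, and regression methods need a good family of basis functions \cite{ls}. To our knowledge, the best general guarantee for optimal stopping is that of Goldberg and Chen \cite{gc}. Their cost is polynomial in $H$ for fixed $\eps$, but exponential in a power of $1/\eps$. We obtain a cost polynomial in both, also for two players.

\begin{theorem}\label{thm:3}
For $0<\eps,\delta\le1/2$, the value $J_0$ can be estimated within $\eps$, with probability at least $1-\delta$, using an expected $(H/\eps)^C\log(2/\delta)$ simulator calls, payoff evaluations and other steps.
\end{theorem}

The proof is in the appendix.

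\section{Conclusion}
Renormalized sampling extends from one layer to all depths at polynomial cost, provided the sample is chosen for each input. With a fixed sample the cost can be superpolynomial. The same method removes the exponential dependence on accuracy from simulation-based optimal stopping.

These results are theoretical and we report no experiments. Our exponent is large, as are the path norms of many trained networks. The estimate is also computed by a recursive procedure on the sampled weights, rather than by one forward pass through a masked network. Finding the best exponent is open.

\appendix
\section{Appendix}

\subsection{Signed chains}
A \emph{signed chain} of depth $L$ is a Markov chain whose states have heights in $\{0,\dots,L\}$, with every transition lowering the height. States of height $0$ are \emph{leaves} and have observable values $V\in[-1,1]$. Every other state has an observable sign $s=\pm1$. Write $PF(v)$ for the mean of $F$ after one transition from $v$. At non-leaves define recursively
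$$V=s(sPV)_+=PV+sA,\qquad A=(-sPV)_+ ,$$
and set $A=0$ at leaves. We will estimate $PV$ at a given state. The state space may be infinite, since all inductions are on height.

A \emph{field} is a bounded function on states that equals $V$ at leaves. Below, $\|\cdot\|$ is the supremum norm and $\|\cdot\|_2$ is the root mean square of a random variable.

A \emph{test} $\cS$ is a randomized procedure that accepts a non-leaf $v$ with some probability $p_\cS(v)$. Along a walk $v_0,v_1,\dots$, tests are run at times $t\ge1$ with fresh coins, and $v_t\in\cS$ means acceptance. When one test calls another at the same time, they share that outcome. A test has \emph{price} $Q$ if its expected running time at each $v$ is at most $Qp_\cS(v)$. Running it up to and including a stopping time then costs at most $Q$ times the expected number of acceptances.

A \emph{cut} is a randomized stopping time $\rho\ge1$, no later than the arrival at a leaf. The decision to stop at time $t$ may use $v_0,\dots,v_t$ and the test outcomes at earlier times, but not those at time $t$. For a test $\cS$ and a field $F$ put
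$$\#\cS=\E\sum_{1\le t<\rho}\one\{v_t\in\cS\}=\E\sum_{1\le t<\rho}p_\cS(v_t),\qquad
\Lambda F=\E\sum_{1\le t<\rho}|F-PF|(v_t).$$
An inequality between such quantities is asserted for every starting state and every cut, the same on both sides.

A test is \emph{$\theta$-covering} if $(1-p_\cS)A^2\le\theta^2$ everywhere. Values $\xi_t$ along a walk \emph{follow $\cS$ at scale $\theta$} if $\xi_t$ is within $C\theta$ of $V(v_t)$ when $v_t$ is in $\cS$ or is a leaf, and within $C\theta$ of $PV(v_t)$ otherwise.

\begin{lemma}\label{lem:miss}
Let $\cS,\cS'$ be $\theta$-covering, and let $\xi_t,\xi'_t$ follow them at scale $\theta$. Let $\tau$ be the first time in $\cS$ or at a leaf. Then $|\xi_t-\xi'_t|\le C\theta+E_t$, where $E_t\ge0$ and $\|\sum_{1\le t\le\tau}E_t\|_2\le3\theta$.
\end{lemma}
\begin{proof}
Take $E_t=(A(v_t)-2\theta)_+\one\{v_t\notin\cS\cap\cS'\}$. The first claim follows from $|V-PV|=A$. A state with $A>2\theta$ is rejected by $\cS$ with probability at most $1/4$. So an $i$-th such state is reached by time $\tau$ with probability at most $4^{1-i}$, and its term has conditional second moment at most $2\theta^2$. Minkowski's inequality gives the bound $\sqrt2\,\theta\sum_{i\ge1}2^{1-i}\le3\theta$.
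\end{proof}

A \emph{model} $(\cG,b)$ keeps only the gates accepted by the test $\cG$, and relaxes their thresholds by $b>0$. Its field $W$ and \emph{deficit} $d$ are defined by
$$d=(-b-sPW)_+,\qquad W=PW+s\,p_\cG\,d .$$
The next lemma says that a model has almost the least variation among fields that respect its constraints.

\begin{lemma}\label{lem:var}
Let $W$ be the field of $(\cG,b)$.
\begin{itemize}
\item[(a)] If a field $F$ has $sF\ge-b$ at all non-leaves, then $\Lambda W\le\Lambda F+\|F-W\|$.
\item[(b)] Let $(\cG',b')$ have field $W'$ and deficit $d'$, where $b'\le b$ and $p_{\cG'}=(1-\pi)p_\cG$ for a function $0\le\pi\le1$. If $\pi d'\le b-b'$ at all states up to some height, then $|W'-W|\le b-b'$ at those states. If it holds everywhere, then $\Lambda W\le\Lambda W'+b-b'$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $g=p_\cG$ and $D=F-W$, with $F=W'$ in (b). We show
\begin{equation}\label{eq:tanaka}
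|D|\le|PD|+|F-PF|-gd .
\end{equation}
This is immediate when $d=0$. In (a), if $d>0$ then $sW\le-b\le sF$, so $|D|=sD=sPD+s(F-PF)-gd$.

In (b), let $\chi=sPW'+(1-\pi)d'$. The hypothesis gives $\max(sPW',-b)\le\chi\le\max(sPW',-b')$, and
$$sD=(1-g)\,sPD+g\,[\chi-\max(sPW,-b)].$$
The bracket has absolute value at most $\max(|PD|,b-b')$. This proves the bound on $|D|$ by induction. If $d>0$, the bracket is nonnegative and equals $sPD+(1-\pi)d'-d$, which proves \eqref{eq:tanaka}.

By \eqref{eq:tanaka}, $|W-PW|-|F-PF|\le P|D|-|D|$. Summing along the walk gives $\Lambda W-\Lambda F\le\E|D|(v_\rho)\le\|D\|$.
\end{proof}

\subsection{The levels}
Let $\beta_k=4^{-k}$ and $\theta_k=24\beta_k$. \emph{Level $k$} consists of a test $\cM$, whose accepted states are called marks, a field $y$, and two samplers $X,Y$. Let $B$ be the field with $B=p_\cM\,y+(1-p_\cM)PB$. Thus $PB(v)$ is the mean of $y$ at the first mark or leaf after $v$. We require:
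\begin{itemize}
\item[(L1)] $\|y-V\|\le\theta_k$ and $\|B-V\|\le\theta_k$.
\item[(L2)] $\cM$ is $\theta_k$-covering.
\item[(L3)] $\#\cM\le5+2\Lambda F/\beta_k$ for every field $F$ with $\|F-V\|\le\beta_k/2$.
\item[(L4)] $X(v)$ and $Y(v)$ have means $PB(v)$ and $y(v)$, and variances at most $\theta_k^2$.
\end{itemize}
Let $N_k\ge L$ bound the price of $\cM$ and the expected running times of $X$ and $Y$. Along a walk, put $B_t=y(v_t)$ at marks and leaves, and $B_t=PB(v_t)$ elsewhere. These values follow $\cM$ at scale $\theta_k$. Given the past through time $t-1$, the mean of $B_t$ is $PB(v_{t-1})$.

Level $0$ has no marks and has $Y=y=0$ at non-leaves. Its sampler $X$ returns the leaf value of one walk. It satisfies (L1)--(L4) with $N_0=CL$.

Now suppose levels $0,\dots,k-1$ are built, and write $\beta=\beta_k$. For $R\ge1$, call a model \emph{$R$-admissible} if
\begin{itemize}
\item[(M1)] $\beta/2\le b\le\beta$ and $\|W-V\|\le2\beta-b$;
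\item[(M2)] $(1-p_\cG)(A-3\beta)_+^2\le\beta(\beta-b)$;
\item[(M3)] $\#\cG\le R(1+\Lambda W/\beta)$.
\end{itemize}
The model with all gates and $b=\beta$ is $L$-admissible. Here (M1) follows by induction from $|\max(z,-b)-\max(z',0)|\le\max(|z-z'|,b)$. Conditions (M1) and (M2) imply
\begin{equation}\label{eq:cons}
A-2\beta\le d\le A+\beta,\qquad \cG\text{ is $4\beta$-covering}.
\end{equation}
Since $\|W-V\|\le2\beta=\beta_{k-1}/2$, we may apply (L3) of any earlier level with $F=W$.

\subsection{Filter}
The output parameter of the filter does not depend on $R$, so it can be applied repeatedly.

\begin{lemma}\label{lem:filter}
Let $(\cG,b)$ be $R$-admissible with price $Q$. Let $1\le j\le k$ and $\zeta=4^{-j-1}\beta$, and suppose $b'=b-6\zeta\ge\beta/2$. There is a test $\cG'$ of price at most $C^jR^3(Q+N_{k-j})$ such that $(\cG',b')$ is $C^j$-admissible.
\end{lemma}
\begin{proof}
Take $\cM,B,X$ from level $k-j$ and put $\theta=\theta_{k-j}$, so that $\theta/\zeta=96\cdot16^j$. With a sufficiently large absolute constant $C_0$, set
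$$K=\lceil C_0(\theta/\zeta)^2\rceil,\qquad p=1/R,\qquad\delta=p/K,\qquad e=-sb'-PB .$$
Thresholds $\lambda$ range over $\zeta\mathbb Z\cap[-6\theta,6\theta]$.

\emph{Construction.} A state accepted by $\cG$ receives a label with two independent parts. The first is an estimate $\hat e$ with $\E(\hat e-e)^2\le\delta\zeta^2/4$, obtained from at most $C^jR$ calls to $X$. The second is a coin that \emph{promotes} the state with probability $p$. A labeled state is \emph{$\lambda$-active} if $s(\hat e-\lambda)\ge\zeta$. A \emph{barrier} is a leaf, a mark or a promoted state.

A \emph{$\lambda$-probe} from $v$ is a fresh walk on which we run $\cM$ and $\cG$ and draw labels. It ends at the first barrier or $\lambda$-active state. It succeeds if that state is not a barrier and has the same sign as $v$. Let $q_\lambda(v)$ be its probability of failure.

The test $\cG'$ first runs $\cG$, and rejects if $\cG$ does. Otherwise it draws a label, and runs $K$ independent $\lambda$-probes for each $\lambda$ at which the state is active. It accepts if the state is promoted, or $s\hat e>4\theta$, or some probe fails. Let $\pi(v)$ be the probability that this second stage rejects, so that $p_{\cG'}=(1-\pi)p_\cG$.

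\emph{Price.} A probe meets at most one mark, and at most $R$ states of $\cG$ in expectation. The second stage therefore costs at most $C^jR^2(Q+N_{k-j})$. The price bound follows from $p_{\cG'}\ge p_\cG/R$.

\emph{Runs.} For the analysis, run all tests along a walk. Call a label \emph{faulty} if $|\hat e-e|>\zeta/2$, which has probability at most $\delta$. Fix $\lambda$ and list the barriers and active states in order. A \emph{run} is a maximal consecutive part of this list made of non-barriers of one sign.

Condition on the past and on a state belonging to a run, and write $q$ for its value of $q_\lambda$. It is rejected by $\cG'$ with some probability $r\le(1-q)^K$. Independently, it is last in its run with probability $q$, because the rest of the walk has the law of a probe. Since $(1+Kq)(1-q)^K\le1$, we have $qr\le(1-r)/K$. Sum this over the members of the run up to and including its first accepted member. Given that a run begins at the present state, we obtain
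\begin{equation}\label{eq:run}
\Pr(\text{no member of the run is in }\cG')\le1/K .
\end{equation}

\emph{The residual.} Let $W',d'$ belong to $(\cG',b')$ and put $U=W'-B$. Then $d'=(s(e-PU))_+$. Along the walk set
$$U_t=PW'(v_t)+s(v_t)d'(v_t)\one\{v_t\in\cG'\}-B_t,$$
with $U_t=0$ at a leaf. Its mean given the past is $PU(v_{t-1})$. At an unmarked non-leaf,
\begin{equation}\label{eq:gate}
U_t=\begin{cases}PU&\text{if }v_t\notin\cG',\\ \max(PU,e)&\text{if }v_t\in\cG',\ s=1,\\ \min(PU,e)&\text{if }v_t\in\cG',\ s=-1.\end{cases}
\end{equation}

\emph{Accuracy.} We prove by induction on height that
\begin{equation}\label{eq:key}
\pi\,(d'-5\zeta)_+^2\le\zeta^2 .
\end{equation}
Suppose this holds at all states lower than $v$. At those states $\pi d'\le6\zeta$, so Lemma~\ref{lem:var}(b) gives (M1) for the new model there. Hence $d'\ge A-2\beta$ there, and $\pi(A-3\beta)_+^2\le\zeta^2\le6\zeta\beta$. Since $1-p_{\cG'}\le1-p_\cG+\pi$, (M2) holds there too. It follows that $|PU(v)|\le2\theta$. Also, by Lemma~\ref{lem:miss}, a walk from $v$ satisfies
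\begin{equation}\label{eq:L2}
\|U_\tau\|_2\le C\theta\quad\text{for every stopping time $\tau\ge1$ no later than the first barrier.}
\end{equation}

By symmetry assume $s(v)=1$. If $e(v)\le-2\theta$, then $d'(v)=0$. If $e(v)>5\theta$, then $d'\le7(e-4\theta)$ and rejection requires $\hat e\le4\theta$. Chebyshev's inequality gives $\pi d'^2\le49\delta\zeta^2/4\le\zeta^2$.

Otherwise choose a threshold with $e(v)-3\zeta<\lambda\le e(v)-2\zeta$, and put $q=q_\lambda(v)$. A non-faulty label makes $v$ active, so $\pi(v)\le\delta+(1-q)^K$. Let $\psi(z)=(\lambda-2\zeta-z)_+$. Then $(d'-5\zeta)_+\le\psi(PU)$ at $v$.

Stop a walk from $v$ at the first time $\tau$ when the state is a barrier, or is faulty, or is active with sign $-1$, or is active and in $\cG'$. Before $\tau$, a state of $\cG'$ with sign $-1$ has $e>\lambda-3\zeta/2$, and so $\psi(e)=0$. Thus \eqref{eq:gate} gives $\psi(U_t)\le\psi(PU(v_t))$ for $1\le t<\tau$. By Jensen's inequality at each step,
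$$\psi(PU(v))\le\E\psi(U_\tau).$$
Now $\psi(U_\tau)=0$ if $v_\tau$ is an active, non-faulty non-barrier of sign $1$ in $\cG'$. This can fail in three ways:
\begin{itemize}
\item The list does not start with a run of sign $1$. This has probability $q$.
\item That run misses $\cG'$. This has probability at most $1/K$ by \eqref{eq:run}.
\item A faulty label occurs by the first barrier. This has probability at most $\delta/p=1/K$.
\end{itemize}
Cauchy--Schwarz and \eqref{eq:L2} give $\psi(PU(v))^2\le C\theta^2(q+2/K)$. Using $q(1-q)^K\le1/K$, we get
$$\pi\,(d'-5\zeta)_+^2\le C\theta^2/K .$$
The constant here does not depend on $C_0$, so a large $C_0$ gives \eqref{eq:key}. This proves (M1) and (M2) everywhere. Lemma~\ref{lem:var}(b) also gives $\Lambda W\le\Lambda W'+\beta$.

\emph{Sparsity.} Fix a cut $\rho$ and split the walk up to $\rho$ into segments, each ending at a barrier or at $\rho$. By (L3), (M3) and the last inequality, the expected number of segments is at most
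\begin{equation}\label{eq:seg}
S:=1+\#\cM+p\,\#\cG\le8+3\Lambda W'/\beta .
\end{equation}
Fix $\lambda$. Inside a segment, the conditional drift of $U_t$ has absolute value $d'(v_t)\one\{v_t\in\cG'\}$. Let $I$ count the upcrossings of $[\lambda-\zeta/2,\lambda+\zeta/2]$ within segments. We use Doob's argument. Sum the increments of $U_t$ from each time it is at or below the lower end until it reaches the upper end or the segment ends. This sum is at least $\zeta I$, less a loss of at most $|U_\tau|+7\theta$ for each segment with endpoint $\tau$. Its mean is at most $\Lambda W'$. By \eqref{eq:L2},
$$\E I\le(C\theta S+\Lambda W')/\zeta .$$

Let $n_\lambda$ be the expected number of runs that begin before $\rho$. Call such a run \emph{witnessed} if it has a non-faulty member in $\cG'$ before $\rho$. By \eqref{eq:run}, the expected number of unwitnessed runs is at most $n_\lambda/K+\delta\#\cG+1$, where the last term allows for a run interrupted by $\rho$. Runs alternate in sign within a segment. All but two of them can therefore be grouped into consecutive pairs with signs $(-1,1)$. By \eqref{eq:gate}, each pair of witnessed runs supplies an upcrossing. Hence
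$$n_\lambda\le2S+2\E I+2(n_\lambda/K+\delta\#\cG+1),
\quad\text{and so}\quad n_\lambda\le C(\theta S+\Lambda W')/\zeta .$$

Finally we count the states of $\cG'$ before $\rho$. Barriers and faulty states contribute at most $2S$. A non-faulty state with $s\hat e>4\theta$ has $d'\ge\theta$, so these contribute at most $\Lambda W'/\theta$. Every other accepted state belongs to a run for some $\lambda$ and has a failed $\lambda$-probe. A member of a run has such a probe with probability at most $Kq_\lambda$, and it is last in its run with probability $q_\lambda$. These states therefore contribute at most $K\sum_\lambda n_\lambda$. Altogether
$$\#\cG'\le C(\theta/\zeta)^4(S+\Lambda W'/\theta),$$
and \eqref{eq:seg} gives (M3) with parameter $C^j$.
\end{proof}

\subsection{Refine}
\begin{lemma}\label{lem:refine}
Let $(\cG,b)$ be $R$-admissible with price $Q$, where $R$ is an absolute constant. Then level $k$ can be built with $N_k\le C(Q+N_{k-1})$.
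\end{lemma}
\begin{proof}
Take $\cM,B,X,Y$ from level $k-1$, and put $\theta=\theta_{k-1}=96\beta$ and $\cH=\cG\cup\cM$. With $R_0=R+5$ we have
\begin{equation}\label{eq:H}
\#\cH\le R_0(1+\Lambda W/\beta).
\end{equation}
Set $p=1/(2R_0)$ and $\gamma=p\beta/2$. We first construct an estimator of $PW$ with error $\gamma$.

\emph{Bounded nesting suffices.} Define $\phi_t(z)=s\max(sz,-b)$ if $v_t\in\cG$, and $\phi_t(z)=V(v_t)$ at a leaf, and $\phi_t(z)=z$ otherwise. Let $\tau$ be the first time in $\cH$ or at a leaf. Put $\Gamma Z(v)=\E\phi_\tau(Z(v_\tau))$ for a walk from $v$. The map $\Gamma$ is nonexpansive in the supremum norm and fixes $PW$. We claim that, for $m=\lceil772R_0\rceil$,
\begin{equation}\label{eq:contract}
\|\Gamma^mZ-PW\|\le\tfrac12\|Z-PW\|\quad\text{whenever }\|Z-PW\|\le2\theta .
\end{equation}
At the $i$-th visit to $\cH$, for $i\le m$, let $\Delta$ be the value of $\Gamma^{m-i}Z-PW$. Write $\phi_t(PW+\Delta)-\phi_t(PW)=\kappa\Delta$ with $\kappa\in[0,1]$, taking $\kappa=0$ if $\Delta=0$. At a state of $\cG$ the left side has absolute value at most $(|\Delta|-d)_+$, so $\kappa\le(1-d/(2\theta))_+$. Kill the walk at this visit with probability $1-\kappa$. Unrolling the recursion shows that $|\Gamma^mZ-PW|(v)$ is at most $\|Z-PW\|$ times the probability of surviving $m$ visits.

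Let $\rho$ be the first time that the state is a leaf or has $d>2\theta$, or that comes after the killing or the $m$-th visit. This is a cut. The expected number of killings is at most one, so $\Lambda W\le2\theta=192\beta$. By \eqref{eq:H}, the probability of $m$ visits before $\rho$ is at most $193R_0/m\le1/4$. Any other surviving walk has $d(v_\rho)>2\theta$ and $v_\rho\notin\cG$. By \eqref{eq:cons}, this has probability at most $1/4$. This proves \eqref{eq:contract}.

\emph{The estimator.} Put $Z_i=\Gamma^i(PB)$, and note that $\|Z_0-PW\|\le2\theta$. Let $\widehat B_t$ be a fresh sample of $Y(v_t)$ at a mark, the leaf value at a leaf, and a fresh sample of $X(v_t)$ otherwise. It is unbiased for $B_t$. Let $\widehat Z_0(v)$ average $\ell$ copies of $X(v)$. Let $\widehat Z_{i+1}(v)$ average $\ell$ independent copies of
$$X(v)+\phi_\tau(\widehat Z_i(v_\tau))-\widehat B_\tau .$$
With $Z_i$ in place of $\widehat Z_i$, this variable has mean $Z_{i+1}(v)$, since $\E B_\tau=PB(v)$. It then has variance at most $C\theta^2$, by Lemma~\ref{lem:miss} and (L4). As $\phi_\tau$ is $1$-Lipschitz, induction gives
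$$\|\widehat Z_i(v)-Z_i(v)\|_2\le C(i+1)\theta/\sqrt\ell .$$
By \eqref{eq:contract}, absolute constants $i$ and $\ell$ give an estimator $\widehat Z$ with $\|\widehat Z(v)-PW(v)\|_2\le\gamma$ at every non-leaf. Its cost is at most $C(Q+N_{k-1})$.

\emph{The new marks.} The test $\cM'$ runs $\cG$ and $\cM$, and rejects outside $\cH$. It accepts a state of $\cM\setminus\cG$ with probability $p$. At a state of $\cG$ it computes $\hat d=(-b-s\widehat Z)_+$ and accepts with probability $\min(1,p+\hat d/\beta)$. Since $p_{\cM'}\ge p\,p_\cH$, its price is at most $C(Q+N_{k-1})$.

Let $Y'=s(s\widehat Z)_+$, with a fresh $\widehat Z$, and let $y'=\E Y'$. Both equal $V$ at leaves. Then $\|y'-V\|\le2\beta$, and $Y'$ has variance at most $\gamma^2$. Let $B'$ be the field defined by $\cM'$ and $y'$.

Write $c=p_{\cM'}$ and $g=p_\cG$. Let $a$ be the acceptance probability at a state of $\cG$, so that $c\ge ga$. Since $\|\hat d-d\|_2\le\gamma$, and rejection requires $\hat d<\beta$,
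$$a\ge\min(1,p+d/\beta)-p/2\ge\tfrac12\min(1,d/\beta),\qquad(1-a)(d-\beta)_+^2\le\gamma^2 .$$

\emph{Proof of (L2).} By (M2) and \eqref{eq:cons}, $(1-c)(A-3\beta)_+^2\le\beta^2/2+\gamma^2\le\beta^2$. So $\cM'$ is $4\beta$-covering.

\emph{Proof of (L1).} We have $(1-c)gd\le18\beta c$. For $d\le9\beta$ this follows from the lower bound on $a$. For $d>9\beta$ we have $A>8\beta$, so $c\ge3/4$ and $(1-c)d\le2(1-c)A\le4\beta$. Now
$$B'-W=c(y'-W)+(1-c)P(B'-W)-(1-c)sgd ,$$
and $\|y'-W\|\le4\beta$. Thus $|B'-W|\le22\beta c+(1-c)|P(B'-W)|$. Induction gives $\|B'-W\|\le22\beta$, and hence $\|B'-V\|\le24\beta$.

\emph{Proof of (L3).} We have $c\le p\,p_\cH+g(d+\gamma)/\beta\le2p\,p_\cH+gd/\beta$. By \eqref{eq:H}, $\#\cM'\le1+2\Lambda W/\beta$. If $\|F-V\|\le\beta/2$, then $sF\ge-b$ and $\|F-W\|\le2\beta$. Lemma~\ref{lem:var}(a) gives $\#\cM'\le5+2\Lambda F/\beta$.

\emph{Proof of (L4).} Walk from $v$ until the first time $\tau'$ in $\cM'$ or at a leaf. Using fresh samples, form
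$$\Xi=X(v)+Y'(v_{\tau'})-\widehat B_{\tau'}+\sum_{1\le t<\tau',\ v_t\in\cM}\big(X(v_t)-Y(v_t)\big).$$
The differences $B_t-PB(v_{t-1})$ have conditional mean zero, so
$$\E\Big[B_{\tau'}+\sum_{1\le t<\tau'}(B_t-PB(v_t))\Big]=PB(v).$$
Therefore $\E\Xi=\E y'(v_{\tau'})=PB'(v)$.

Apart from $X(v)$, nonzero terms arise only at visits to $\cH$. An $i$-th visit occurs with probability at most $(1-p)^{i-1}$. Apply Lemma~\ref{lem:miss} to $\cM'$ and $\cM$. The term at a visit is at most $C\theta+E_t$ in absolute value, plus sampling noise of conditional root mean square at most $2\theta$. Minkowski's inequality gives
$$\|\Xi-PB(v)\|_2\le C\theta\sum_{i\ge1}(1-p)^{(i-1)/2}+4\theta\le C\theta/p .$$
Let $X'$ average a large enough constant number of copies of $\Xi$. It has variance at most $\theta_k^2$ and cost at most $C(Q+N_{k-1})$.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{thm:1}]
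First consider any signed chain. To build level $k$, start from the model with all gates and $b=\beta$. Apply Lemma~\ref{lem:filter} with $j_1=k$ and $j_{i+1}=\lceil j_i/2\rceil$, ending with $j=1$. These values are distinct, so $b$ decreases by at most $6\beta\sum_{j\ge1}4^{-j-1}=\beta/2$ in total, as required. The last model is admissible with an absolute constant. Lemma~\ref{lem:refine} then builds level $k$.

Let $Q_i$ be the price after the $i$-th filter. The first filter has $R=L$ and uses level $0$, so $Q_1\le C^kL^4$. For $i>1$ we have $R\le C^{j_{i-1}}\le C^{2j_i}$, and hence $Q_i\le C^{j_i}(Q_{i-1}+N_{k-j_i})$. Also $j_{i+1}\le2j_i/3$, so $\sum_{i'\ge i}j_{i'}\le3j_i$. Unrolling gives an absolute constant $C_1\ge1$ with
$$N_0\le C_1L,\qquad N_k\le C_1^kL^4+\sum_{j=1}^kC_1^jN_{k-j}.$$
By induction $N_k\le C_1L^4(3C_1)^k$. The sampler $X$ of level $k$ estimates $PV$ with root mean square error at most $2\theta_k=48\cdot4^{-k}$. For $k=\lceil\log_4(48/\eps)\rceil$, the error is at most $\eps$ and the cost is at most $(L/\eps)^C$.

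It remains to write a network as a signed chain. The states are pairs $(u,s)$ of a neuron or source and a sign. From $(u,s)$, draw an incoming edge from $u'$ and move to $(u',s\operatorname{sign}w_{uu'})$. If $u$ is a source, the state is a leaf whose value is $s$ times the value of $u$. By positive homogeneity and induction, $V(u,s)$ is $s/m(u)$ times the activation of each hidden neuron $u$. Therefore $PV(\text{output},1)=\Phi(x)/\|\Phi\|$. The case $\|\Phi\|=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $k=\lfloor\frac14\log_2(1/\eps)\rfloor$ and $T=\lfloor L/(6k)\rfloor$. We build blocks of order $i=0,\dots,k$. For each we give a random encoding of a bit $z$ in its inputs, on which the block outputs exactly $4^{-i}z$. A block of order $0$ is one input coordinate, set to $z$.

A block of order $i$ is a complete binary tree of height $2T$. Its leaves are disjoint blocks of order $i-1$, called its children. It also has $T$ new inputs $c_1,\dots,c_T$. Put $\alpha=4^{1-i}$. Each internal node is a ReLU neuron with weight $1/2$ on each of the two nodes below it. The nodes at distance $2t-1$ from the root also receive $c_t$ with weight $-\alpha/2$. Index the children by their paths $\omega=(\omega_1,\dots,\omega_T)$ from the root, where $\omega_t=(\omega_t^1,\omega_t^0)$ records steps $2t-1$ and $2t$.

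To encode $z$, choose a uniform \emph{pointer} $t\in\{1,\dots,T\}$. Set $c_t=1$ and the other new inputs to $0$. Draw an independent fair bit $r(\omega_{<t})$ for each prefix. Then independently encode the bit $r(\omega_{<t})\oplus\omega_t^z$ in each child $\omega$.

Every ReLU in the tree acts as the identity, except at distance $2t-1$. If $z=0$, each node there receives the average $\alpha/2$ and outputs $0$. If $z=1$, half of them receive $\alpha$ and half receive $0$, so the root outputs $\alpha/4$. This proves the claim about the output.

The path norm increases by $T\alpha/2$ at order $i$, so at order $k$ it is at most $1+2T/3\le2T$. Let $\Phi$ be the output of that block divided by $2T$, and let $\mu$ encode a fair bit $z$. Then $\|\Phi\|\le1$, the depth is $2Tk+1\le L$, and
$$\Phi=\Delta z,\qquad\Delta=4^{-k}/(2T)\ge3\eps .$$

Fix a set $I$ of coordinates, and reveal the pointers of all blocks. These are independent of each other and of $z$. Call a block of order $0$ \emph{exposed} if its coordinate is in $I$. Call a higher block with pointer $t$ exposed if it has two exposed children whose indices first differ in position $t$. Any $m$ strings have at most $m$ distinct positions of first difference, since their prefix tree has fewer than $m$ branching nodes. The exposure of the children is independent of the parent's pointer. So a block is exposed with probability at most $1/T$ times the expected number of its exposed children. The top block is therefore exposed with probability at most $|I|/T^k$.

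Given the pointers, the law of the observed coordinates in an unexposed block does not depend on its bit. Indeed, by induction this law depends only on the bits of the exposed children. Exposed children with the same prefix $\omega_{<t}$ have the same $\omega_t$. They therefore encode one common fair bit, independent across prefixes, whichever bit the parent encodes.

If $|I|\le T^k/2$, then with probability at least $1/2$ the bit $z$ remains fair given all observations. Every function of these coordinates then has mean squared error at least $\Delta^2/8>\eps^2$. Finally $k\le\sqrt L/4$, so for small $\eps$ we have $T\ge L^{1/3}$ and $T^k/2\ge L^{\log_2(1/\eps)/13}$.
\end{proof}

\noindent\emph{Remark on sharpness.} For any $\mu$ and any depth-$L$ network with $\|\Phi\|\le1$, some function of $(L/\eps)^{C\log(1/\eps)}$ coordinates has mean squared error at most $\eps^2$. To see this, let $D_k$ be the depth to which walks are nested in level $k$. Each filter adds one nesting, at most $j$ filters remain once the parameter $j$ is reached, and Refine adds a constant. So $D_k\le\max_{1\le j\le k}(D_{k-j}+j)+C$, and $D_k\le C(k+1)$. Run Algo.~\ref{algo} with accuracy $\eps/2$, and output $0$ if it exceeds $M=(L/\eps)^C$ steps. For large $C$, Markov's inequality keeps the mean squared error below $\eps^2$. The law of a walk does not depend on $x$. We may thus draw in advance $M$ walks from the output, then $M$ from every position of every drawn walk, and so on to depth $D_k$. These reach at most $(LM)^{D_k+1}$ coordinates. By averaging, some fixed choice of the walks and coins has the required error under $\mu$.

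\begin{proof}[Proof of Theorem \ref{thm:3}]
We may set $h_H=g_H$. Put $u_t=J_t-h_t$ and $w_t=(\E_tJ_{t+1}-g_t)_+$. Then $u_H=0$ and, for $t<H$,
$$u_t=\min(0,\,w_t+g_t-h_t),\qquad w_t=\max\big(0,\,\E_t[u_{t+1}+h_{t+1}-g_t]\big).$$
For each history up to time $t<H$ create two states. The state of $u_t$ has sign $-1$ and height $2(H-t)$. The state of $w_t$ has sign $1$ and height $2(H-t)-1$. At height $i$ the equation has the form
$$f=s\big(s\,\E[f'+r]\big)_+,$$
where $|r|\le1$ and $f'$ belongs to height $i-1$, with $f'=0$ when $i=1$. The next history and $r$ can be sampled with at most one simulator call.

Define a transition by sampling them, and then moving to a leaf of value $r$ with probability $1/i$, and to the state of $f'$ otherwise. This is a signed chain of depth $2H$, and $V=f/i$ by induction. At the state $v$ of $u_0$ we have $J_0=h_0+2H\min(0,PV(v))$.

Apply the first part of the proof of Theorem~\ref{thm:1} with accuracy $\eps/(4H)$. It estimates $J_0$ with root mean square error at most $\eps/2$, and hence within $\eps$ with probability at least $3/4$. Return the median of $O(\log(2/\delta))$ independent runs.
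\end{proof}

\end{document}
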